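# A Short Proof of Weak Convergence for Golden Ratio Subgradient Extragradient Algorithms in Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** equilibrium problem | Fejér monotonicity | golden ratio technique | subgradient extragradient method | weak convergence

## Abstract

Rehman, Pholasa and Pakkaranang proved that a self-adaptive golden ratio subgradient extragradient algorithm converges weakly in a real Hilbert space. Their theorem concerns solvable equilibrium problems whose bifunction is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. It also imposes bounds on the step sizes and control parameters. We give a short, self-contained proof with no additional hypothesis. The golden ratio step only rescales a relaxation parameter, and the rest follows from one inequality, obtained by bounding the optimal value of the second subproblem from below. The same argument covers the alternating algorithm and gives an $R$-linear rate under strong pseudomonotonicity. An example shows that weak upper semicontinuity cannot be omitted from the main theorem.

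**MSC2020 Classification:** 47J25, 65K15, 90C33

## 1 | Introduction

Equilibrium problems give a common language for convex minimization, variational inequalities and Nash equilibria [1]. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:\mathcal H\times\mathcal H\to\mathbb R$. One seeks $x^*\in C$ with

$$\mathcal F(x^*,u)\ge 0,\qquad \forall\,u\in C. \tag{EP}$$

Korpelevich's extragradient method [2] was carried over to (EP) in [3, 4]. It solves two proximal subproblems over $C$ in each iteration. The *subgradient extragradient method* of Censor, Gibali and Reich [5] replaces $C$ by a half-space in the second subproblem. Versions for (EP) with inertia and adaptive step sizes appear in [6–8].

Malitsky's *golden ratio algorithm* [9] takes its proximal step from a running average of the iterates. Rehman, Pholasa and Pakkaranang [10] combined this averaging with the subgradient extragradient method and nondecreasing step sizes. Their main result [10, Theorem 3.6] is weak convergence under the hypotheses recalled in Assumption 3.1 and condition (C) below. Its proof uses a descent inequality at solutions, a Lyapunov function involving two sequences, an argument recovering the limit of the distances from that function, and a second inequality to identify cluster points.

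The contributions of this note are the following.

- We prove that theorem at full strength from a single inequality, whose proof is a four-line computation. The Lyapunov function, the recovery argument and the second inequality are not needed.
- Under the same hypotheses, the proof applies unchanged to the alternating algorithm of [10]. If $\mathcal F$ is also strongly pseudomonotone, it gives an explicit linear rate for both algorithms.
- The statement of [10, Theorem 3.6] invokes an assumption with six parts, F1–F6, but describes it in parentheses as "F1–F5". The proof there uses F6, which is weak upper semicontinuity, and so does ours. We show that the statement is false without it.

The tools are classical, and the contribution is the shorter route through them. Our inequality is a form of the usual extragradient estimate [4, 6, 10] in which the comparison point is left free, as in the analyses of Nemirovski [11] and Malitsky [9]. Measuring distances from the averaged sequence also has precedents in [8, 9] and in the linear rate proof of [10]. The closest related proofs we know are those of Izuchukwu, Ogwo and Zinsou [7], for a relaxed inertial method, and of Nwakpa et al. [8], whose extrapolation becomes golden ratio averaging when the inertia vanishes.

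Section 2 proves two standard lemmas. Section 3 contains the algorithms and the convergence proof. Section 4 compares the proof with earlier ones and gives the example.

## 2 | Preliminaries

We write $\rightharpoonup$ for weak convergence and $S$ for the solution set of (EP). The subdifferential of $\mathcal F(x,\cdot)$ at $y$ is $\partial_2\mathcal F(x,y)$. The normal cone at $y\in C$ is $N_C(y)=\{v:\langle v,u-y\rangle\le0\ \ \forall u\in C\}$.

**Lemma 2.1** (Three-point inequality; see [12]). *Let $K\subseteq\mathcal H$ be convex, let $g:K\to\mathbb R$ be convex, and let $w\in\mathcal H$. If $z$ minimizes $\Phi=g+\|\cdot-w\|^2$ over $K$, then*

$$\Phi(z)+\|z-u\|^2\le\Phi(u),\qquad\forall\,u\in K.$$

*Proof.* For $0<t<1$,

$$\Phi(z)\le\Phi((1-t)z+tu)\le(1-t)\Phi(z)+t\Phi(u)-t(1-t)\|z-u\|^2.$$

Subtract $(1-t)\Phi(z)$, divide by $t$, and let $t\to0$. □

**Lemma 2.2** (Opial [13]). *Let $\emptyset\ne D\subseteq\mathcal H$. Suppose that $\|v_k-u\|$ converges for each $u\in D$, and that every weak subsequential limit of $\{v_k\}$ lies in $D$. Then $\{v_k\}$ converges weakly to a point of $D$.*

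*Proof.* The sequence is bounded, so it suffices to show that any two weak subsequential limits $p,p'$ coincide. Since $\|v_k-p'\|^2-\|v_k-p\|^2$ converges, so does $\langle v_k,p-p'\rangle$. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, and $p=p'$. □

## 3 | Main Results

The assumptions and the algorithm are those of [10].

**Assumption 3.1.**

- **F1.** $\mathcal F(x,x)=0$ for $x\in C$.
- **F2.** $S\ne\emptyset$.
- **F3.** (Pseudomonotonicity.) For $x,y\in C$, $\mathcal F(x,y)\ge0$ implies $\mathcal F(y,x)\le0$.
- **F4.** There are $c_1,c_2>0$ with $\mathcal F(x,z)-\mathcal F(x,y)-\mathcal F(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in\mathcal H$.
- **F5.** Each $\mathcal F(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $\mathcal H$.
- **F6.** If $v_k\in C$ and $v_k\rightharpoonup v$, then $\limsup_k\mathcal F(v_k,u)\le\mathcal F(v,u)$ for each $u\in\mathcal H$.

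**ALGORITHM 1** | Golden ratio subgradient extragradient method [10].

Take $w_0,x_1\in\mathcal H$, $\varphi>1$ and $\kappa_1,\kappa_2,\lambda_1,\mu>0$. Take $\alpha_k\in(0,1)$, $p_k\ge0$ and $\delta_k\ge1$, with $\sum p_k$ and $\sum(\delta_k-1)$ finite. For $k=1,2,\dots$, perform these steps.

1. Set $w_k=\frac{\varphi-1}{\varphi}x_k+\frac1\varphi w_{k-1}$ and
$$y_k=\arg\min_{v\in C}\left\{\kappa_1\lambda_k\mathcal F(w_k,v)+\tfrac12\|v-w_k\|^2\right\}.$$
2. Choose $\omega_k\in\partial_2\mathcal F(w_k,y_k)$ with $w_k-\kappa_1\lambda_k\omega_k-y_k\in N_C(y_k)$, and set
$$\mathcal H_k=\{v\in\mathcal H:\langle w_k-\kappa_1\lambda_k\omega_k-y_k,\,v-y_k\rangle\le0\}.$$
3. Set
$$z_k=\arg\min_{v\in\mathcal H_k}\left\{\kappa_2\lambda_k\mathcal F(y_k,v)+\tfrac12\|v-w_k\|^2\right\}.$$
4. Set $x_{k+1}=(1-\alpha_k)w_k+\alpha_kz_k$.
5. With
$$r_k=\|w_k-y_k\|^2+\|z_k-y_k\|^2,\qquad \Delta_k=\mathcal F(w_k,z_k)-\mathcal F(w_k,y_k)-\mathcal F(y_k,z_k),$$
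set $\lambda_{k+1}=\max\{\delta_k\lambda_k+p_k,\ 2\mu\Delta_k/r_k\}$ if $r_k>0$, and $\lambda_{k+1}=\delta_k\lambda_k+p_k$ otherwise.

The control conditions are that, for some constants $\Lambda,\underline\alpha>0$ and all $k$,

$$\kappa_2\le\kappa_1,\qquad \lambda_k\le\Lambda,\qquad \kappa_1\Lambda^2<\mu,\qquad \alpha_k\ge\underline\alpha. \tag{C}$$

Under (C), the following constants lie in $(0,1)$:

$$q=\frac{\kappa_1\Lambda^2}{\mu},\qquad \varepsilon=\frac{\kappa_2}{\kappa_1}(1-q),\qquad \beta=\frac{\varphi-1}{\varphi}\,\underline\alpha.$$

**Remark 3.2.** The algorithm is well defined under F5: the minimizers exist by strong convexity, and $\omega_k$ exists by the subdifferential sum rule [14]. Steps 2 and 5 give directly

$$C\subseteq\mathcal H_k,\qquad \lambda_k\ge\lambda_1,\qquad 2\mu\Delta_k\le\lambda_{k+1}r_k. \tag{1}$$

The last inequality also holds when $r_k=0$, since then $w_k=z_k=y_k\in C$ and $\Delta_k=0$ by F1.

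The next lemma is the only estimate we need. It holds at every point of $C$, whether or not that point is a solution.

**Lemma 3.3.** *Assume F1, F5 and (C). For all $k\ge1$ and $u\in C$,*

$$\|z_k-u\|^2+\varepsilon r_k\le\|w_k-u\|^2+2\kappa_2\lambda_k\mathcal F(y_k,u). \tag{2}$$

*Proof.* Fix $k$ and drop it from the notation. Call the right-hand side of (2) $\Phi(u)$. By Step 3, $z$ minimizes $\Phi$ over $\mathcal H_k\supseteq C$. By Lemma 2.1, it therefore suffices to show that $\Phi(z)\ge\varepsilon r$.

Put $s=\kappa_1\lambda_k$, so that $2s\Delta\le qr$ by (1) and (C). Then

$$
\begin{aligned}
\frac{\kappa_1}{\kappa_2}\Phi(z)
&\ge\|z-w\|^2+2s\,\mathcal F(y,z) &&(\kappa_2\le\kappa_1)\\
&\ge\|z-w\|^2+2s\,[\mathcal F(w,z)-\mathcal F(w,y)]-qr &&(2s\Delta\le qr)\\
&\ge\|z-w\|^2+2s\,\langle\omega,z-y\rangle-qr &&(\omega\in\partial_2\mathcal F(w,y))\\
&\ge\|z-w\|^2+2\langle w-y,z-y\rangle-qr &&(z\in\mathcal H_k).
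\end{aligned}
$$

The first two terms of the last line add up to $r$. Hence $\Phi(z)\ge\frac{\kappa_2}{\kappa_1}(1-q)r=\varepsilon r$. □

**Theorem 3.4** (Weak convergence; [10, Theorem 3.6]). *Under Assumption 3.1 and (C), the sequence $\{x_k\}$ of Algorithm 1 converges weakly to a point of $S$.*

*Proof.* Substituting Step 4 into Step 1 eliminates $x_{k+1}$:

$$w_{k+1}=(1-\beta_k)w_k+\beta_kz_k,\qquad \beta\le\beta_k<1, \tag{3}$$

where $\beta_k=\frac{\varphi-1}{\varphi}\alpha_k$.

First take $u\in S$. Then $\mathcal F(y_k,u)\le0$ by F3, so convexity of $\|\cdot\|^2$ and (2) give

$$\|w_{k+1}-u\|^2\le(1-\beta_k)\|w_k-u\|^2+\beta_k\|z_k-u\|^2\le\|w_k-u\|^2-\beta\varepsilon r_k. \tag{4}$$

Thus $\|w_k-u\|$ converges. As $S\neq\emptyset$, it follows that $\{w_k\}$ is bounded and $r_k\to0$. In particular, $y_k-w_k\to0$ and $z_k-w_k\to0$.

Now take any $u\in C$. By (2) and $\lambda_k\ge\lambda_1$,

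$$\mathcal F(y_k,u)\ge\frac{\|z_k-u\|^2-\|w_k-u\|^2}{2\kappa_2\lambda_k}\longrightarrow0. \tag{5}$$

If $w_{k_j}\rightharpoonup p$, then $y_{k_j}\rightharpoonup p$, and $p\in C$ because $C$ is weakly closed. By (5) and F6, $\mathcal F(p,u)\ge0$ for all $u\in C$, so $p\in S$.

Lemma 2.2 gives $w_k\rightharpoonup x^*\in S$. Hence $x_{k+1}=w_k+\alpha_k(z_k-w_k)\rightharpoonup x^*$. □

**Remark 3.5.** The hypotheses of [10, Theorem 3.6] include (C). They also require that $\lambda_k$ converge and that $\sup_k\alpha_k<1$, neither of which was used. Nor was F4, whose role is to bound the step sizes, since (C) already assumes such a bound.

Inequality (2) also gives the linear rate of [10, Lemma 3.7]. Recall that $\mathcal F$ is *$\eta$-strongly pseudomonotone* on $C$, with $\eta>0$, if $\mathcal F(x,y)\ge0$ implies $\mathcal F(y,x)\le-\eta\|x-y\|^2$ for $x,y\in C$.

**Corollary 3.6** ($R$-linear convergence). *Suppose that Assumption 3.1 and (C) hold and that $\mathcal F$ is $\eta$-strongly pseudomonotone on $C$. Put $m=\min\{\varepsilon/2,\ \kappa_2\lambda_1\eta\}$. Then $S$ consists of one point $x^*$, and Algorithm 1 satisfies*

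$$\|x_{k+1}-x^*\|^2\le(1-\beta m)^{k-1}\|w_1-x^*\|^2,\qquad k\ge1.$$

*Proof.* Let $x^*\in S$. Since $\mathcal F(y_k,x^*)\le-\eta\|y_k-x^*\|^2$, inequality (2) gives

$$\|z_k-x^*\|^2\le\|w_k-x^*\|^2-2m\left(\|w_k-y_k\|^2+\|y_k-x^*\|^2\right)\le(1-m)\|w_k-x^*\|^2.$$

By convexity, (3) gives $\|w_{k+1}-x^*\|^2\le(1-\beta m)\|w_k-x^*\|^2$, and Step 4 gives $\|x_{k+1}-x^*\|\le\|w_k-x^*\|$. This proves the bound. Every solution is thus the limit of $\{x_k\}$, so there is only one. □

The second method of [10] averages only at every other iteration.

**ALGORITHM 2** | Alternating method [10].

Run Algorithm 1, except that $w_k=x_k$ when $k$ is even.

In [10] this method stops if $w_k=y_k$. In that case Step 2 and F1 give $\mathcal F(y_k,u)\ge\langle\omega_k,u-y_k\rangle\ge0$ for all $u\in C$, so a solution has been found. For infinite runs we have the following.

**Corollary 3.7.** *Theorem 3.4 and Corollary 3.6 hold for Algorithm 2, under the same hypotheses and with the same constants.*

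*Proof.* Lemma 3.3 does not depend on how $w_k$ is formed. Relation (3) still holds, now with $\beta_k=\alpha_k$ for odd $k$. The two proofs use the definition of $w_k$ only through (3). □

## 4 | Comparison of Proofs and an Example

Table 1 shows what happens to each part of the original argument.

**TABLE 1** | The proof in [10] and the present proof.

| Task | In [10] (its equation numbers) | Here |
|---|---|---|
| One-step estimate | Optimality system for the second subproblem and two polarization identities, (4)–(14) | Lower bound on one optimal value |
| Descent | Lyapunov function in $x_k$ and $w_{k-1}$, with four residuals, (15)–(24) | Convexity and one residual $r_k$, in (4) |
| Limit of distances | Recovered from the Lyapunov function, (25)–(27) | Immediate, as the distances are monotone |
| Cluster points | A second inequality, (28)–(32) | Inequality (2) again |
| Alternating method | Separate even and odd analysis, (52)–(68) | A different $\beta_k$ in (3) |

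The present proof also saves a stage over those of [7, 8] with their inertial terms set to zero. Both state the one-step estimate only at solutions. To identify cluster points, they return to the optimality conditions and assemble another inequality; see (4.16)–(4.18) in the arXiv version of [7] and (3.33)–(3.36) in [8]. Here (2) does both jobs, and it gives the linear rate without being rederived.

We finish by showing that F6 must be counted among the hypotheses of the theorem. Nothing in Section 3 depends on this example.

**Example 4.1.** *There is an instance satisfying F1–F5 and (C), with $\lambda_k$ and $\alpha_k$ constant, for which the sequence $\{x_k\}$ of Algorithm 1 does not converge weakly.*

*The bifunctions.* Let $C=\mathcal H=\mathbb C\times L^2([0,1];\mathbb C)$, regarded as a real Hilbert space. The operator $B(a,f)=(ia,\ t\mapsto itf(t))$ is skew and has norm one. Let $P$ be the projection onto the closed ball of radius $2$ about $0$. For a $2$-Lipschitz function $h:\mathcal H\to[0,1]$, put

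$$A_h(x)=\tfrac1{10}h(x)BPx,\qquad \mathcal F_h(x,y)=\langle A_h(x),y-x\rangle.$$

Then $A_h$ is $\frac12$-Lipschitz and $A_h(0)=0$. Hence F1, F2, F4 and F5 hold, with $c_1=c_2=\frac14$. If $h>0$ everywhere, then $\mathcal F_h(x,y)$ has the sign of the antisymmetric form $\langle Bx,y\rangle$, so F3 holds too.

Choose $\kappa_1=\kappa_2=\lambda_1=\delta_k=1$, $p_k=0$, $\mu=\varphi=2$, $\alpha_k=\frac12$ and $w_0=x_1=(\frac32,\mathbf 1)$. Since $\Delta_k\le r_k/4$, we have $\lambda_k=1$ for all $k$, and (C) holds with $\Lambda=1$. The iteration becomes

$$y_k=w_k-A_h(w_k),\qquad w_{k+1}=w_k-\tfrac14A_h(y_k),\qquad x_{k+1}=w_k-\tfrac12A_h(y_k). \tag{6}$$

*A nonconvergent orbit.* First use $h_0(a,f)=\min\{1,\max\{0,|a|-1\}\}$. Write

$$w_k=(a_k,f_k),\qquad d_k=|a_k|-1,\qquad s_k=d_k/10,\qquad \sigma_k=h_0(y_k)/40.$$

We show by induction that $0<d_k\le\frac12$ and $\|w_k\|^2\le\frac{13}4$. Both hold for $k=1$. If they hold for $k$, then $y_k=w_k-s_kBw_k$ has norm less than $2$, and

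$$h_0(y_k)=|a_k|\sqrt{1+s_k^2}-1\in[d_k,2d_k].$$

Thus $s_k/4\le\sigma_k\le s_k/2$, and (6) reads

$$a_{k+1}=M_k(1)a_k,\qquad f_{k+1}=M_kf_k,\qquad M_k(t)=1-\sigma_ks_kt^2-i\sigma_kt.$$

For $t\in[0,1]$ we have $\operatorname{Re}M_k(t)\ge1-s_k^2/2$ and

$$|M_k(t)|^2=1-\sigma_kt^2\left(2s_k-\sigma_k(1+s_k^2t^2)\right)\le1-s_k^2t^2/4.$$

Consequently $\|w_{k+1}\|\le\|w_k\|$ and

$$s_k^2/8\le d_k-d_{k+1}\le s_k^2=d_k^2/100, \tag{7}$$

which completes the induction.

The left inequality in (7) gives $\sum s_k^2<\infty$, so $d_k\to0$. The right one gives $d_{k+1}\ge d_k(1-d_k/100)$, which then forces $\sum d_k=\infty$. Therefore $\tau_k=\sum_{j<k}\sigma_j$ tends to infinity, with increments tending to zero.

Since $M_j(t)e^{i\sigma_jt}=1+O(s_j^2)$ uniformly on $[0,1]$, we can write

$$\prod_{j<k}M_j(t)=g_k(t)e^{-i\tau_kt},$$

where $g_k$ converges uniformly to a continuous function $g$ with $|g|\ge\prod_j(1-s_j^2/2)>0$. It follows that $a_k=\frac32g_k(1)e^{-i\tau_k}$ does not converge, so $\{w_k\}$ does not converge weakly. As $x_{k+1}-w_k\to0$, neither does $\{x_k\}$.

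*Restoring pseudomonotonicity.* By the Riemann–Lebesgue lemma, $f_k\rightharpoonup0$, whereas $\|f_k\|\to\|g\|>0$. Hence $\{w_k\}$ has no norm-convergent subsequence. The same is true of $\{y_k\}$, because $y_k-w_k\to0$. The set $T=\{w_k,y_k:k\ge1\}$ is therefore closed, and $h_0>0$ on $T$. Define

$$h=\min\{1,\ h_0+\operatorname{dist}(\cdot,T)\}.$$

This function is $2$-Lipschitz and positive everywhere, so $\mathcal F_h$ satisfies F1–F5. It agrees with $h_0$ on $T$, so (6) produces the same nonconvergent sequence. □
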